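\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb F_q}
\newcommand{\E}{\mathbb E}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Er}{\operatorname{Er}}
\newcommand{\cL}{\mathcal L}
\title{Sharp Limits on the Differential Privacy of Low-Rank Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An $n\times n$ matrix over $\F$ can be outsourced for multiplication after adding a secret mask of rank at most $r$. Cohen, D'Oliveira, and Sprintson showed that entry-level $(\varepsilon,\delta)$-differential privacy then forces $\delta\to1$ when $r=o(n)$, $q$ is fixed, and $\varepsilon$ is bounded. We study the least achievable value $\delta^*$, allowing the mask to depend on the input. We prove that $1-\delta^*=(1+o(1))r/n$ whenever $e^\varepsilon=o(qn)$, for every $q$ and $r$. In this range, applying a one-time pad to $r$ random rows and sending the others in the clear is asymptotically optimal, and $\delta\to0$ requires rank $(1-o(1))n$. For $r=o(n)$ we determine $\delta^*$ up to $o(1)$ for every $\varepsilon$. It is given by Erlang's loss formula and, if also $r\to\infty$, has a sharp threshold at $\varepsilon=\ln((q-1)n^2/r)$. For fixed $q$ and bounded $\varepsilon$, the bound $\delta\ge1-r/n-o(1)$ survives secret invertible transformations from any family of size $e^{o(n^2)}$, but fails for unrestricted ones. The main tool is a deterministic rule that guesses each entry of a matrix from the others. On every matrix of rank $r$, over any field, it misses at most $rn$ entries and makes at most $2r$ false guesses.
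\end{abstract}

\noindent\textbf{Index Terms:} Matrix multiplication, secure outsourcing, differential privacy, rank metric, matrix completion.

\section{Introduction}
\label{sec:intro}

A user holds $A,B\in\F^{n\times n}$ and wants one untrusted server to do most of the work of computing $AB$. In low-rank masking, the user uploads $A+K$ and $B+K'$, where the secret masks $K,K'$ have rank at most $r$. The server multiplies the uploads, and the user removes the contribution of the masks with $O(n^2r)$ field operations. Low-rank masks also appear in outsourced linear systems~\cite{salinas} and secure inference~\cite{loro}. Related protocols hide the inputs with secret permutations, scalings, or sparse matrices~\cite{atallah,lei,khan}.

Cohen, D'Oliveira, and Sprintson~\cite{cds} analyzed the statistical privacy of this protocol. For maximal-correlation secrecy with uniform inputs, they found asymptotically matching upper and lower bounds. For entry-level $(\varepsilon,\delta)$-differential privacy (DP), they proved a converse. Throughout the paper we write
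\[
\kappa=\frac{e^\varepsilon}{q-1}.
\]
In this notation, \cite[Prop.~1]{cds} states that an input-independent mask of rank at most $r<n$ must have
\begin{equation}\label{eq:old}
1-\delta\le(1+\kappa)\log_2q\cdot\frac rn .
\end{equation}

This bound leaves considerable room for a useful scheme. It is vacuous for $r\ge n/2$ over every field, and for $r\ge n/64$ over a field with $2^{64}$ elements. Over $\mathbb F_2$, it allows rank $n/100$ with $\varepsilon=5$ and negligible $\delta$. Unlike the maximal-correlation converse of~\cite{cds}, it also does not cover secret transformations.

Our main result, Theorem~\ref{thm:main}, replaces the factor $(1+\kappa)\log_2q$ in~\eqref{eq:old} by $1+2\kappa/n$, even for masks that depend on the input. Masking $r$ random rows perfectly achieves the factor $1$. Thus, as long as $\kappa=o(n)$, this elementary scheme is asymptotically optimal at every rank and over every finite field. Over the reals, its analogue is exactly optimal among input-independent masks for every finite $\varepsilon>0$ (Corollary~\ref{cor:real}).

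We then ask how large $\varepsilon$ must be before a better scheme appears. Theorem~\ref{thm:erlang} determines the optimal $\delta$ within $2r/n$ for every $\varepsilon$. When $r\to\infty$ and $r=o(n)$, it locates the onset of vanishing $\delta$ at $e^\varepsilon=(q-1)n^2/r$. This is more than $n$ times the value at which~\eqref{eq:old} becomes vacuous. Finally, Theorem~\ref{thm:transform} extends the main converse, up to an additive $o(1)$, to secret transformations from a family that is not too large. Proposition~\ref{prop:full} shows that a size restriction is necessary.

The proof of~\eqref{eq:old} uses the rank only to bound the entropy of the mask. Such an argument cannot force $r$ close to $n$, because for large constant $\varepsilon$ there are private masks whose entropy is a small fraction of $n^2$. We use an explicit attack instead (Theorem~\ref{thm:predict}). It may decline to guess an entry, and it guesses wrongly at most $2r$ times in the whole matrix. Only the wrong guesses are multiplied by $e^\varepsilon$ in the privacy inequality.

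To our knowledge, \eqref{eq:old} is the only previous bound for this problem. Without secret transformations, our results determine the optimal $\delta$ up to $o(1)$ except when $r=\Theta(n)$ and $\kappa=\Theta(n)$ simultaneously. In that window we determine only the least expected rank, and only within a factor of two.

\subsection{Related Work}

Trapdoored matrices give single-server protocols with computational privacy~\cite{bn}, and differentially private multiplication has been studied with several servers~\cite{devulapalli}. Hu et al.~\cite{hu} study the privacy of low-rank random projections, which act multiplicatively. Liu et al.~\cite{liu} attack a particular obfuscation scheme whose masks share a low-dimensional subspace.

The bound $rn$ in Theorem~\ref{thm:predict} recalls the theorem of Flanders and Meshulam that a linear space of $n\times n$ matrices of rank at most $r$ has dimension at most $rn$~\cite{flanders,meshulam}. Our masks need not lie in such a space, and the set of all matrices of rank at most $r$ has the larger dimension $r(2n-r)$. Partial matrix completion~\cite{hazan,kelner} recovers many entries of an arbitrary low-rank matrix from a random sample. We observe all entries but one, and need both the exact leading constant and a very small number of errors. Trading errors against abstentions is a known theme in online learning~\cite{sayedi}.

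Several of our ingredients are known. The reduction from privacy to guessing (Lemma~\ref{lem:guess}) is a list version of the first step in the proof of~\cite[Prop.~1]{cds}, and an instance of the hypothesis-testing view of DP~\cite{kov}. The simplest of our guessing rules tracks unit vectors entering a growing row space. Similar bookkeeping underlies rank profiles~\cite{dps} and frozen coordinates of sparse matrices~\cite{coja}. Our masks are built from randomized response~\cite{warner} and the Laplace mechanism~\cite{dr}, and Theorem~\ref{thm:transform} uses the exponential-weights algorithm of~\cite{fs}.

\section{Main Results}
\label{sec:results}

The server is honest but curious and has unlimited computational power. In asymptotic statements $n\to\infty$, and $q$, $r$, and $\varepsilon$ may depend on $n$ unless we say otherwise. All proofs are in Section~\ref{sec:proofs}.

\subsection{Masking Schemes}

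A \emph{masking scheme} is a randomized map from an input $A\in\F^{n\times n}$ to an upload $X=A+K$. The distribution of the mask $K$ may depend on $A$. The scheme has \emph{rank at most $r$} if $\rank(K)\le r$ always.

\begin{definition}[\cite{dr,cds}]\label{def:dp}
Let $\varepsilon\ge0$ and $\delta\in[0,1]$. An upload $X$ is \emph{$(\varepsilon,\delta)$-private} if
\[
\Pr[X\in\mathcal E\mid A=a]\le e^\varepsilon\Pr[X\in\mathcal E\mid A=a']+\delta
\]
for all events $\mathcal E$ and all inputs $a,a'$ that differ in one entry. For an integer $1\le r<n$, let $\delta^*=\delta^*(n,q,r,\varepsilon)$ be the least $\delta$ for which some masking scheme of rank at most $r$ is $(\varepsilon,\delta)$-private.
\end{definition}

It suffices to study one upload. A lower bound for $X$ applies to any view that contains $X$. Conversely, if $A$ and $B$ are masked independently by $(\varepsilon,\delta)$-private schemes, then the two uploads and their product are $(\varepsilon,\delta)$-private with respect to a change in one entry of $(A,B)$.

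We use two input-independent masks of rank at most $r$. \emph{Random Rows} chooses a uniformly random set of $r$ rows, fills them with independent uniform entries, and sets the other rows to zero. \emph{Sparse Noise} chooses $K$ with probability proportional to $e^{-\varepsilon\wt(K)}$ among matrices with $\wt(K)\le r$, where $\wt$ counts nonzero entries. Both come with a factorization of width $r$, so both can be used in the protocol of~\cite{cds} at cost $O(n^2r)$.

\subsection{Predicting the Entries of a Low-Rank Matrix}

A server that knows all but one entry of $A$ also knows all but one entry of $K$. We ask how well it can guess the remaining one.

\begin{definition}\label{def:predictor}
A \emph{predictor} over a field $\mathbb F$ assigns to each $K\in\mathbb F^{n\times n}$ and each position $(i,j)$ a list $\cL_{ij}(K)\subseteq\mathbb F$, possibly empty, that does not depend on $K_{ij}$. The entry $(i,j)$ is \emph{missed} if $K_{ij}\notin\cL_{ij}(K)$. A \emph{false guess} is a triple $(i,j,v)$ with $v\in\cL_{ij}(K)$ and $v\ne K_{ij}$.
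\end{definition}

\begin{theorem}\label{thm:predict}
For every field and every $n$ there is a predictor, with lists of size at most two, such that every $n\times n$ matrix $K$ has at most $n\rank(K)$ missed entries and at most $2\rank(K)$ false guesses.
\end{theorem}

The predictor uses polynomially many field operations and is not told the rank. It needs no incoherence or genericity assumption.

\subsection{The Optimal Tradeoff between Rank and Privacy}

We now turn the predictor into a converse. Since the bounds in Theorem~\ref{thm:predict} are linear in the rank, only the expected rank of the mask matters.

\begin{theorem}\label{thm:main}
For uniform $A\in\F^{n\times n}$, the mask of every $(\varepsilon,\delta)$-private masking scheme satisfies
\begin{equation}\label{eq:rank}
\E[\rank(K)]\ge(1-\delta)\,\frac{n^2}{n+2\kappa}.
\end{equation}
For all $n,q,\varepsilon,\delta$, some input-independent $(\varepsilon,\delta)$-private mask has expected rank at most twice this bound. Moreover, for $1\le r<n$,
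\begin{equation}\label{eq:main}
\frac rn\le1-\delta^*\le\Bigl(1+\frac{2\kappa}n\Bigr)\frac rn ,
\end{equation}
and Random Rows achieves $\delta=1-r/n$ with $\varepsilon=0$.
\end{theorem}

Thus $1-\delta^*=(1+o(1))r/n$ whenever $\kappa=o(n)$. In this range, a larger $\varepsilon$, a larger field, and dependence on the input all give no first-order gain. For bounded $\varepsilon$ and $\delta=O(1/n)$, the rank must be $n-O(1)$.

\begin{example}
Let $q=2$, $n=1000$, and $\delta=10^{-6}$. For $\varepsilon=1$, the bound~\eqref{eq:old} requires $r\ge269$, while~\eqref{eq:rank} requires $r\ge995$. For $\varepsilon=5$, the two bounds require $r\ge7$ and $r\ge772$, respectively.
\end{example}

The gap in~\eqref{eq:main} closes as $q$ grows with $\varepsilon$ fixed, and over the reals it disappears. For real inputs, we impose the inequality of Definition~\ref{def:dp} only when the changed entry moves by at most $1$.

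\begin{corollary}\label{cor:real}
Let $0<\varepsilon<\infty$ and $1\le r<n$. Among input-independent masks $K\in\mathbb R^{n\times n}$ of rank at most $r$, the least $\delta$ for which $A+K$ is $(\varepsilon,\delta)$-private is exactly $1-r/n$.
\end{corollary}

The corollary places no bound on the magnitude of the mask.

\subsection{The Threshold for Small $\delta$}

Once $\kappa$ is much larger than $n$, Sparse Noise does better than Random Rows. Its performance is described by Erlang's loss formula~\cite{kelly},
\[
\Er(r,\lambda)=\frac{\lambda^r/r!}{\sum_{t=0}^r\lambda^t/t!},
\]
which is the probability that a Poisson variable of mean $\lambda$ equals $r$, given that it is at most $r$.

\begin{theorem}\label{thm:erlang}
Let $1\le r<n$, $\lambda=n^2/\kappa$, and $\theta=(1-r/n)^2$. For every $q$ and $\varepsilon\ge0$,
\begin{equation}\label{eq:erlang}
\Er(r,\lambda)-\frac{2r}n\le\theta\Er(r,\theta\lambda)\le\delta^*\le\Er(r,\lambda).
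\end{equation}
Sparse Noise achieves $\delta\le\Er(r,\lambda)$.
\end{theorem}

Hence, in the regime $r=o(n)$ studied in~\cite{cds}, we have $\delta^*=\Er(r,\lambda)+o(1)$ uniformly in $q$ and $\varepsilon$. Up to this error, arbitrary masks of rank $r$ are no more private than masks with $r$ nonzero entries. The multiplicative bound in~\eqref{eq:erlang} also gives the exponent when $\delta^*$ is small.

\begin{corollary}\label{cor:threshold}
Let $r\to\infty$ with $r=o(n)$, fix $s\in\mathbb R$, and put $\varepsilon=\ln((q-1)n^2/r)+s$. Then
\[
\delta^*=\begin{cases}1-e^s+o(1),&s\le0,\\ \exp\bigl(-(s-1+e^{-s}+o(1))\,r\bigr),&s>0.\end{cases}
\]
\end{corollary}

Since $\Er(r,\lambda)\le\lambda/r$ and $\min\{2r/n,\lambda/r\}\le\sqrt{2n/\kappa}$, Theorems~\ref{thm:main} and~\ref{thm:erlang} together give
\[
0\le\min\Bigl\{1-\frac rn,\ \Er(r,\lambda)\Bigr\}-\delta^*\le\min\Bigl\{\frac{2r}n,\ \frac{2\kappa}n,\ \sqrt{\frac{2n}\kappa}\Bigr\}.
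\]
The better of our two masks is therefore within $o(1)$ of optimal if $r/n\to0$, if $\kappa/n\to0$, or if $\kappa/n\to\infty$. We do not determine $\delta^*$ when $r$ and $\kappa$ are both of order $n$.

\subsection{Secret Invertible Transformations}

We next let the user apply a secret bijection after masking. The main example is $X=L_1(A+K)L_2$ with $L_1,L_2$ invertible, as in~\cite[Thm.~5]{cds}.

\begin{theorem}\label{thm:transform}
Let $\mathcal F$ be a fixed family of $N$ bijections of $\F^{n\times n}$. Let $X=F(A+K)$, where $F\in\mathcal F$, $\rank(K)\le r\le n$, and the joint distribution of $(F,K)$ is arbitrary and may depend on $A$. If $X$ is $(\varepsilon,\delta)$-private, then for every integer $1\le w\le n$, with $m=n-w+1$,
\begin{equation}\label{eq:transform}
\sqrt{1-\delta}\le\sqrt{\Bigl(1+\frac{2\kappa}m\Bigr)\frac rm}+\frac{\sqrt{(1+2\kappa)\ln N}}{w}.
\end{equation}
In particular, if $(1+\kappa)(n+\ln N)=o(n^2)$, then $\delta\ge1-r/n-o(1)$.
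\end{theorem}

For secret permutations and scalings of the rows and columns, $N\le(n!\,(q-1)^n)^2$. For fixed $q$, the conclusion then holds whenever $e^\varepsilon=o(n/\log n)$. For fixed $q$ and bounded $\varepsilon$, it holds for every family with $\ln N=o(n^2)$. By counting, this covers all $L_1,L_2$ with $o(n^2)$ nonzero entries, and all $L_1,L_2$ computed by linear circuits with $o(n^2/\log n)$ gates of fan-in two. The condition $\ln N=o(n^2)$ cannot be relaxed to $\ln N=O(n^2)$.

\begin{prop}\label{prop:full}
Let $k$ be uniform on $\{0,\ldots,r\}$ and let $K=\sum_{l=1}^ku_lv_l^T$, where the vectors $u_l,v_l\in\F^n$ are uniform. Let $L_1,L_2$ be uniform invertible matrices. If these choices are independent of one another and of $A$, then $L_1(A+K)L_2$ is $(0,\delta)$-private with $\delta\le8/(r+1)$.
\end{prop}

With unrestricted transformations, any $r\to\infty$ therefore gives $\delta\to0$, although the maximal-correlation converse of~\cite{cds} continues to hold. This does not give an outsourcing protocol, since applying uniform $L_1,L_2$ requires general matrix products.

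\section{Proofs}
\label{sec:proofs}

When a position $(i,j)$ is understood, $K^v$ denotes $K$ with that entry replaced by $v$, and $x_i^v$ denotes row $i$ of $K^v$. The unit vectors are $e_1,\ldots,e_n$.

\begin{proof}[Proof of Theorem~\ref{thm:predict}]
Let $K$ have rank $t$ and rows $x_1,\ldots,x_n$. For $0\le i\le n$, put
\[
V_i=\operatorname{span}(x_1,\ldots,x_i),\qquad T_i=\{j:e_j\in V_i\}.
\]
Let $S_i$ be the set of $k\le i$ such that $x_k$ has coefficient zero in every linear relation among $x_1,\ldots,x_i$, and put $s=|S_n|$. The column space of $K$ is the annihilator of the space of relations among the rows. Hence $k\in S_n$ if and only if $e_k$ lies in the column space.

\emph{A monotone quantity.} For $k\in S_i$ and $y\in V_i$, all expressions of $y$ as a combination of $x_1,\ldots,x_i$ give $x_k$ the same coefficient, which we call $\phi_{i,k}(y)$. The linear map $(\phi_{i,k})_{k\in S_i}\colon V_i\to\mathbb F^{S_i}$ is onto, because it sends the rows indexed by $S_i$ to the standard basis. Its kernel therefore has dimension
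\[
c_i=\dim V_i-|S_i|.
\]
If $x_i\notin V_{i-1}$, there is no new relation, so $S_i=S_{i-1}\cup\{i\}$ and $c_i=c_{i-1}$. If $x_i\in V_{i-1}$, the relations are spanned by the old ones and one expression of $x_i$ in the earlier rows. In that case $S_i=\{k\in S_{i-1}:\phi_{i-1,k}(x_i)=0\}$, so
\begin{equation}\label{eq:increment}
c_i-c_{i-1}=|\{k\in S_{i-1}:\phi_{i-1,k}(x_i)\ne0\}|.
\end{equation}
Thus $0=c_0\le c_1\le\cdots\le c_n=t-s$.

\emph{The predictor.} The matrix $(\phi_{i-1,k}(e_j))_{k\in S_{i-1},\,j\in T_{i-1}}$ represents a restriction of a map whose kernel has dimension $c_{i-1}$. Its rank is thus at least $|T_{i-1}|-c_{i-1}$. A nonzero term in the determinant of a largest nonsingular submatrix gives a set $P_i\subseteq T_{i-1}$ and an injection $\pi_i\colon P_i\to S_{i-1}$ such that
\[
|T_{i-1}\setminus P_i|\le c_{i-1},\qquad \phi_{i-1,\pi_i(j)}(e_j)\ne0\quad\text{for all }j\in P_i.
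\]
Choose the submatrix and the term lexicographically first, so that $P_i$ and $\pi_i$ depend only on $x_1,\ldots,x_{i-1}$. The list $\cL_{ij}(K)$ consists of the values guessed by the following rules.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=3pt]
\item If $j\notin T_{i-1}$, guess the $v$ with $x_i^v\in V_{i-1}$, if there is one.
\item If $j\in P_i$, guess the $v$ with $x_i^v\in V_{i-1}$ and $\phi_{i-1,\pi_i(j)}(x_i^v)=0$, if there is one.
\item Apply rule (a) to position $(j,i)$ of $K^T$.
\end{enumerate}
No rule depends on $K_{ij}$. The value in (a) is unique because $e_j\notin V_{i-1}$, and the value in (b) is unique because $\phi_{i-1,\pi_i(j)}(e_j)\ne0$. Rules (a) and (b) never apply together, so $|\cL_{ij}(K)|\le2$.

\emph{False guesses.} If (a) guesses $v\ne K_{ij}$, then $x_i-x_i^v$ is a nonzero multiple of $e_j$ lying in $V_i$. So $j\in T_i\setminus T_{i-1}$, which happens at most once for each $j$. Rule (a) therefore makes at most $|T_n|\le t$ false guesses. By the same argument for $K^T$, rule (c) makes at most $s$.

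In (b) we have $e_j\in V_{i-1}$, so a guess is made exactly when $x_i\in V_{i-1}$. It is false exactly when $\phi_{i-1,\pi_i(j)}(x_i)\ne0$. Since $\pi_i$ is injective, \eqref{eq:increment} shows that (b) makes at most $c_i-c_{i-1}$ false guesses in row $i$, and so at most $t-s$ in all. The three rules together make at most $t+s+(t-s)=2t$.

\emph{Missed entries.} There are $n-t$ rows with $x_i\in V_{i-1}$. In such a row, (a) is correct at every $j\notin T_{i-1}$, and (b) is correct at all but at most $c_i-c_{i-1}$ positions of $P_i$. The row thus has at most $c_{i-1}+(c_i-c_{i-1})\le t-s$ missed entries.

The other $t$ rows include the $s$ rows indexed by $S_n$. If $i\notin S_n$, then $e_i$ is not in the column space. Rule (c) is then correct at $(i,j)$ for each of the $n-t$ columns $j$ that lie in the span of the earlier columns, so row $i$ has at most $t$ missed entries. The total number of missed entries is at most
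\[
(n-t)(t-s)+(t-s)\,t+sn=nt.\qedhere
\]
\end{proof}

The converses over $\F$ all use the following lemma. For a list $\Lambda\subseteq\F$ and a value $v\in\F$, define the loss
\[
\ell(\Lambda,v)=\mathbf 1\{v\notin\Lambda\}+\kappa\,|\Lambda\setminus\{v\}|.
\]

\begin{lemma}\label{lem:guess}
Let $A$ be uniform and let $X$ be $(\varepsilon,\delta)$-private. Let $\Lambda\subseteq\F$ be a function of $X$, of the entries of $A$ other than $A_{ij}$, and of randomness independent of $(A,X)$. Then $\E[\ell(\Lambda,A_{ij})]\ge1-\delta$.
\end{lemma}

\begin{proof}
Condition on the other entries and on the extra randomness. Then $A_{ij}$ is still uniform, and $\Lambda$ is a function of $X$. For $v\ne v'$, privacy gives
\[
\Pr[v\in\Lambda\mid A_{ij}=v]\le e^\varepsilon\Pr[v\in\Lambda\mid A_{ij}=v']+\delta.
\]
Averaging over the $q(q-1)$ ordered pairs gives $\Pr[A_{ij}\in\Lambda]\le\kappa\,\E|\Lambda\setminus\{A_{ij}\}|+\delta$.
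\end{proof}

For a masking scheme and any predictor, the list $\Lambda=X_{ij}-\cL_{ij}(X-A)$ does not use $A_{ij}$, and $\ell(\Lambda,A_{ij})=\ell(\cL_{ij}(K),K_{ij})$. Summing the lemma over all positions gives, for uniform $A$,
\begin{equation}\label{eq:sum}
(1-\delta)n^2\le\E[\text{number of missed entries of }K]+\kappa\,\E[\text{number of false guesses on }K].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:predict} and~\eqref{eq:sum} give $(1-\delta)n^2\le(n+2\kappa)\,\E[\rank(K)]$. This proves~\eqref{eq:rank} and the right inequality in~\eqref{eq:main}.

Suppose two inputs differ only in row $i$. Random Rows selects that row with probability $r/n$, and conditional on this event the two uploads have the same distribution. The scheme is thus $(0,1-r/n)$-private, which proves the left inequality.

For the factor of two, let $K=0$ with probability $\delta$. Otherwise draw the entries independently, giving zero probability $e^\varepsilon/(e^\varepsilon+q-1)$ and each other value probability $1/(e^\varepsilon+q-1)$. The second branch is $(\varepsilon,0)$-private, so the mixture is $(\varepsilon,\delta)$-private. Put $d=n/\kappa$. In the second branch, a row is zero with probability $(1+1/\kappa)^{-n}\ge e^{-d}$. The rank is at most the number of nonzero rows, so
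\[
\E[\rank(K)]\le(1-\delta)\,n\,(1-e^{-d})\le(1-\delta)\,n\,\frac{2d}{d+2}=\frac{2(1-\delta)n^2}{n+2\kappa}.
\]
The second inequality is a rearrangement of $\tanh(d/2)\le d/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:real}]
Use the predictor of Theorem~\ref{thm:predict} over $\mathbb R$. The event $\mathcal E=\{M:M_{ij}\in\cL_{ij}(M)\}$ is semialgebraic, hence measurable. Comparing the zero input with the input $c\,e_ie_j^T$, for $0<c\le1$, gives
\[
\Pr[K_{ij}\in\cL_{ij}(K)]\le e^\varepsilon\Pr[K_{ij}+c\in\cL_{ij}(K)]+\delta.
\]
Integrate over $c\in(0,1]$. The probability on the right integrates to zero because the list is finite. Averaging over $(i,j)$ then gives $\delta\ge1-r/n$.

For equality, put independent Laplace noise of scale $1/\varepsilon$ on $r$ uniformly chosen rows. If the changed entry lies in a chosen row, the two upload densities differ by a factor of at most $e^\varepsilon$. The remaining case has probability $1-r/n$.
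\end{proof}

For the next two proofs, write $(r)_k=r(r-1)\cdots(r-k+1)$, so that
\begin{equation}\label{eq:inverse}
\frac1{\Er(r,\lambda)}=\sum_{k=0}^r\frac{(r)_k}{\lambda^k}.
\end{equation}
In particular, $\Er(r,\lambda)$ decreases with $r$.

\begin{proof}[Proof of Theorem~\ref{thm:erlang}]
\emph{Upper bound.} Let $K$ be Sparse Noise and let $a,a'$ differ in one entry. If $\wt(x-a)<r$, then $\wt(x-a')\le\wt(x-a)+1\le r$, so $\Pr[K=x-a]\le e^\varepsilon\Pr[K=x-a']$. The scheme is therefore private with $\delta=\Pr[\wt(K)=r]$. The probability of weight $t\le r$ is proportional to $\binom{n^2}t\kappa^{-t}$, so
\[
\frac{\Pr[\wt(K)=t-1]}{\Pr[\wt(K)=t]}=\frac{t\kappa}{n^2-t+1}\ge\frac t\lambda .
\]
Multiplying these ratios and using~\eqref{eq:inverse} gives $1/\delta\ge1/\Er(r,\lambda)$.

\emph{Lower bound.} Consider an $(\varepsilon,\delta)$-private scheme of rank at most $r$. For uniform $A$, let $p_t=\Pr[\rank(K)=t]$, so that $p_{r+1}=0$. Put $\mu=\theta\lambda$ and
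\[
g_t=\max\Bigl\{0,\ p_t-\frac{t+1}\mu\,p_{t+1}\Bigr\},\qquad Z=\{0\le t\le r:g_t>0\}.
\]
Define a second predictor, which guesses $v$ at $(i,j)$ when three conditions hold: $x_i^v$ lies in the span of the earlier rows, $e_j$ is not in the row space of $K^v$, and $\rank(K^v)\in Z$.

A matrix of rank $t$ has $n-t$ rows in the span of the earlier rows, and at least $n-t$ unit vectors outside its row space. If $t\in Z$, at least $(n-t)^2\ge\theta n^2$ of its entries are therefore not missed.

Now let $(i,j,v)$ be a false guess. The row space of $K^v$ is spanned by the rows other than row $i$, and $x_i-x_i^v$ is a nonzero multiple of $e_j$. So the row space of $K$ is that of $K^v$ enlarged by $e_j$, and $\rank(K)-1\in Z$. Moreover, $(i,j,v)$ is also a false guess of rule (a), and that rule makes at most $\rank(K)$ of them. Thus~\eqref{eq:sum} gives
\begin{equation}\label{eq:g}
\delta\ge\sum_{t\in Z}\Bigl(\theta p_t-\frac{t+1}\lambda\,p_{t+1}\Bigr)=\theta\sum_{t=0}^rg_t .
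\end{equation}
Iterating $p_t\le g_t+(t+1)p_{t+1}/\mu$ gives $p_t\le\sum_{u=t}^rg_u\,(u)_{u-t}\,\mu^{-(u-t)}$. Summing over $t$ and using~\eqref{eq:inverse},
\[
1\le\sum_{u=0}^r\frac{g_u}{\Er(u,\mu)}\le\frac1{\Er(r,\mu)}\sum_{u=0}^rg_u .
\]
With~\eqref{eq:g}, this proves $\delta\ge\theta\Er(r,\theta\lambda)$.

Finally, $\lambda(1-\Er(r,\lambda))$ is the mean of a Poisson variable of parameter $\lambda$ conditioned to be at most $r$. It increases with $\lambda$, since its derivative in $\ln\lambda$ is the variance of that variable. Hence $\theta(1-\Er(r,\theta\lambda))\le1-\Er(r,\lambda)$. Together with $1-\theta\le2r/n$, this gives the first inequality in~\eqref{eq:erlang}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Here $\lambda=re^{-s}$ and $\theta\to1$. The $k$th term of~\eqref{eq:inverse} increases to $e^{sk}$ as $r\to\infty$. For $s\le0$, monotone convergence gives $\Er(r,\lambda)\to1-e^s$, and~\eqref{eq:erlang} gives the first case.

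For $s>0$, both $\mu=\lambda$ and $\mu=\theta\lambda$ equal $(e^{-s}+o(1))r$. By Chebyshev's inequality, a Poisson variable of mean $\mu$ is at most $r$ with probability tending to one. So $\Er(r,\mu)=(1+o(1))e^{-\mu}\mu^r/r!$, which is $\exp(-(s-1+e^{-s}+o(1))r)$ by Stirling's formula. Now~\eqref{eq:erlang} gives the second case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transform}]
The attacker will guess the entries of a random $w\times w$ block of $A$ one at a time, learning along the way which bijection to trust. Let $A$ be uniform. Choose uniform $w$-subsets $I,J\subseteq\{1,\ldots,n\}$, independently of each other and of $(A,F,K)$.

\emph{One list for each bijection.} Let $f\in\mathcal F$ and $(i,j)\in I\times J$. Take the $m\times m$ submatrix of $f^{-1}(X)-A$ with rows $I^c\cup\{i\}$ and columns $J^c\cup\{j\}$, in their natural order. Let $\cL$ be the list that the predictor of Theorem~\ref{thm:predict} assigns to its entry $(i,j)$, and put $\Lambda^f_{ij}=f^{-1}(X)_{ij}-\cL$. This list is computed from $X$ and the entries of $A$ outside $I\times J$. Its loss $\ell(\Lambda^f_{ij},A_{ij})$ lies in $[0,b]$, where $b=1+2\kappa$. Let $D_f$ be the sum of these losses over $I\times J$.

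For the true bijection, $F^{-1}(X)-A=K$. Condition on $(A,F,K)$ and take $(i,j)$ uniform in $I\times J$. The submatrix above is then a uniformly chosen $m\times m$ submatrix of $K$, and $(i,j)$ is a uniform position in it. Every such submatrix has rank at most $r$, so Theorem~\ref{thm:predict} gives
\begin{equation}\label{eq:true}
\E[D_F]\le w^2\alpha,\qquad\text{where }\alpha=\frac{mr+2\kappa r}{m^2}.
\end{equation}

\emph{Combining the lists.} Fix $\eta>0$ and visit $I\times J$ in lexicographic order. At each position, give $f$ the weight $e^{-\eta D/b}$, where $D$ is the total loss of $f$ at the earlier positions. Output $\Lambda^f_{ij}$ for an $f$ drawn in proportion to these weights. Let $\widehat D$ be the total loss of the output lists, averaged over these draws. The list output at $(i,j)$ does not use $A_{ij}$. Applying Lemma~\ref{lem:guess} for each fixed $I,J$ therefore gives
\begin{equation}\label{eq:learner}
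\E[\widehat D]\ge w^2(1-\delta).
\end{equation}

We bound $\widehat D$ as in~\cite{fs}. For $z\in[0,1]$, convexity gives $e^{-\eta z}\le1-(1-e^{-\eta})z$. A step with average loss $\hat\ell$ thus multiplies the total weight by at most $\exp(-(1-e^{-\eta})\hat\ell/b)$. The total weight starts at $N$ and ends at no less than $e^{-\eta D_F/b}$. Since $1-e^{-\eta}\ge\eta/(1+\eta)$,
\[
\widehat D\le\frac{\eta D_F+b\ln N}{1-e^{-\eta}}\le(1+\eta)D_F+\Bigl(1+\frac1\eta\Bigr)b\ln N .
\]
By~\eqref{eq:true} and~\eqref{eq:learner}, $1-\delta\le(1+\eta)\alpha+(1+1/\eta)\,b\ln N/w^2$. The infimum of the right side over $\eta>0$ is $(\sqrt\alpha+\sqrt{b\ln N}/w)^2$, which proves~\eqref{eq:transform}.

If $(1+\kappa)(n+\ln N)=o(n^2)$, then $\kappa=o(n)$ and $h=\sqrt{b\ln N}=o(n)$. Take $w=1+\lfloor\sqrt{nh}\rfloor$. Then $m=(1-o(1))n$ and $h/w\to0$, so $1-\delta\le r/n+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
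Given $\rank(A+K)$, the upload is uniform among matrices of that rank. It therefore suffices to compare the distributions of $\rank(A+K)$ for two inputs that differ in one entry.

Adding a uniform $uv^T$ to $\operatorname{diag}(I_t,0)$ changes the rank by at most one. The rank rises exactly when neither $u$ nor $v$ is supported on the first $t$ coordinates. It falls exactly when both are and $v^Tu=-1$. By invariance under invertible row and column operations, the transition probabilities are the same for every matrix of rank $t$. So $R_j=\rank(A+\sum_{l\le j}u_lv_l^T)$, defined for all $j\ge0$ using an infinite sequence of vectors, is a Markov chain. From a state $t<n$, it rises with probability $(1-q^{t-n})^2\ge1/4$ and falls with probability at most $q^{2(t-n)-1}\le1/8$.

Inputs of equal rank thus give the same distribution. Otherwise the two ranks are $t$ and $t+1$ for some $t<n$. Start the chain at $t$ and let $\tau$ be the first time it reaches $t+1$. Before time $\tau$ its drift is at least $1/8$, so for every $j$,
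\[
\tfrac18\,\E[\min(\tau,j)]\le\E[R_{\min(\tau,j)}]-t\le1 .
\]
Hence $\E[\tau]\le8$. By the strong Markov property, $(R_{\tau+j})_{j\ge0}$ is a copy of the chain started at $t+1$. For any set $\mathcal E$ of ranks,
\[
\Bigl|\sum_{j=0}^r\mathbf 1\{R_j\in\mathcal E\}-\sum_{j=0}^r\mathbf 1\{R_{\tau+j}\in\mathcal E\}\Bigr|\le\tau .
\]
Taking expectations and dividing by $r+1$ shows that the probabilities of $\mathcal E$ under the two inputs differ by at most $8/(r+1)$.
\end{proof}

\end{document}
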